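# Tight Gap-Dependent Regret for Combinatorial Categorized Bandits with Expert Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that merges $N$ ranked lists into a slate of $K$ items must learn how many slots each list deserves. We study this semi-bandit problem when the rankings are correct and the optimal allocation of slots is unique. Rewards lie in $[0,1]$, are i.i.d. across rounds, and may be dependent within a round. For lists of length $M$ and minimum gap $\Delta$, Chowdhury et al. [2023] obtain regret $O(NK\log T/\Delta+KMN)$. We give an algorithm with regret $O((N\log T+K\log N)/\Delta)$ for all $T\ge N$. This rate is optimal in the worst case over instances with gap at least $\Delta$, provided $M\ge K$, $\Delta\le1/8$ and $T\ge(N/\Delta)^4$. For independent Bernoulli rewards, the same algorithm attains the optimal asymptotic coefficient of $\log T$, which we determine in closed form. When this coefficient is zero, its regret is bounded.

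## 1 INTRODUCTION

A news or shopping page is often assembled from several specialized rankers. Each ranker orders the items of its own category well, but their scores cannot be compared. The system therefore has to learn from user feedback how long a prefix of each list to show. Chowdhury et al. [2023] formalize this as a combinatorial semi-bandit with $N$ lists of $M$ items and $K$ slots. Expressed through the minimum gap $\Delta$, their regret bound for Ordered-CombUCB is
$$O\big(NK\log T/\Delta+KMN\big).$$

The factor $NK$ raises a natural question. Once the best allocation is known, checking it should require exploring only the first omitted item of each list. But the learner does not know where these boundary items are, and it may fill all $K$ slots badly while looking for them. We show that the costs of finding the boundary and of checking it are additive.

**Contributions.** The following results assume correct rankings and a unique optimal allocation.

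1. We give an algorithm, requiring neither the horizon nor the gaps, whose regret for $T\ge N$ is
$$O\Big(\sum_i\frac{\log T}{\Delta_i}+\frac{K\log N}{\Delta}\Big).$$
Here $\Delta_i\ge\Delta$ is the gap of list $i$. Rewards may be arbitrarily dependent within a round. This improves on $NK\log T/\Delta$ by a factor of order at least $\min\{N,K\}$, and by a factor of order $K$ as $T\to\infty$.
2. We prove a matching worst-case lower bound $\Omega((N\log T+K\log N)/\Delta)$ for $M\ge K$, $\Delta\le 1/8$ and $T\ge(N/\Delta)^4$. Its second term uses dependent rewards.
3. For independent Bernoulli rewards, we determine the smallest coefficient of $\log T$ that a consistent algorithm can achieve. Our algorithm attains it, with an explicit finite-time bound. Its regret is bounded on exactly those instances where a consistent algorithm can have bounded regret.

**Related work.** General semi-bandit bounds [Kveton et al., 2015] pay a logarithmic term for every suboptimal item. So do the sharper bounds for matroids and multiple plays [Anantharam et al., 1987; Kveton et al., 2014; Komiyama et al., 2015]. These works do not use rankings. Jedor et al. [2019] assume an order between categories rather than within them.

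Our asymptotic lower bound is an explicit case of the theory of Graves and Lai [1997]. For independent parametric rewards, and under regularity assumptions, OSSB [Combes et al., 2017] approaches the Graves–Lai constant in general structured bandits. The additive term in its bound is at least linear in the number of actions, which here can be $\binom{N+K-1}{K}$. Its analysis also uses continuity of the constant, which can fail here when boundary means coincide. Our additive term is nearly linear in $N+K$, and we need neither independence nor continuity.

Exploring only the neighbors of a leading action comes from unimodal bandits [Combes and Proutière, 2014]. It has been applied to rankings [Gauthier et al., 2021] and matroids [Delage et al., 2025]. Our checking routine combines this idea with a KL-UCB test [Garivier and Cappé, 2011]. Lattimore and Munos [2014] study bounded regret in other structured bandits.

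Our search routine uses componentwise entropy regularization, in the spirit of Koolen et al. [2010]. Its analysis uses the self-bounding method [Zimmert and Seldin, 2021], following the treatment of Hedge by Ito [2021]. The rate $\log N/\Delta$ for prediction with experts appears in Mourtada and Gaïffas [2019]. Our main new ingredient is a way of rounding allocations and filling in unobserved rewards that makes this full-information analysis available when only prefixes are observed (Lemmas A.1 and A.2).

## 2 PROBLEM SETTING

There are $N\ge2$ lists. Item $a_{i,j}$, in position $j\le M$ of list $i$, has an unknown mean $\mu_{i,j}$, and
$$1=:\mu_{i,0}\ge\mu_{i,1}\ge\dots\ge\mu_{i,M}\ge0 .$$
For $1\le K<NM$, the allocations and their values are
$$\mathcal Z=\Big\{z\in\{0,\dots,M\}^N:\sum_i z_i=K\Big\},\qquad f(z)=\sum_i\sum_{j\le z_i}\mu_{i,j}.$$
Items beyond position $K$ can never be shown, so we delete them and assume $M\le K$.

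The reward vectors $X_t\in[0,1]^{N\times M}$ are i.i.d. with mean $\mu$. Their coordinates need not be independent. In round $t$ the learner chooses $z_t\in\mathcal Z$ and observes $X_{t,i,j}$ for $j\le z_{t,i}$. With $\operatorname{gap}(z)=\max f-f(z)$, the regret is
$$R_T=\mathbb E\sum_{t\le T}\operatorname{gap}(z_t).$$
An algorithm is *consistent* if $R_T=o(T^a)$ for every $a>0$ on every instance with independent Bernoulli rewards, including those with several optimal allocations.

**Gaps.** Unless stated otherwise, the optimal allocation $z^*$ is unique. For $i\in J=\{i:z_i^*<M\}$, define
$$\theta_i=\min_{k\ne i:\,z_k^*>0}\mu_{k,z_k^*},\qquad \Delta_i=\theta_i-\mu_{i,z_i^*+1}>0 .$$
Set
$$\Delta=\min_{i\in J}\Delta_i,\qquad H=\sum_{i\in J}\frac1{\Delta_i}\le\frac N\Delta .$$
An item that $z$ adds to $z^*$ and an item that it removes lie in different lists. Pairing added items with removed ones gives
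$$\operatorname{gap}(z)\ge\sum_{i\in J}\Delta_i(z_i-z_i^*)_+ .\tag{1}$$
Thus $\Delta_i$ is the least gap of an allocation that gives list $i$ too many slots, and $\Delta$ is the least gap of any suboptimal allocation.

Let $\theta$ be the $K$-th largest mean, and define
$$I=\{i\in J:\mu_{i,z_i^*}>\theta\},\qquad c(\mu)=\sum_{i\in I}\frac{\Delta_i}{\operatorname{kl}(\theta-\Delta_i,\theta)},$$
where $\operatorname{kl}$ is the Bernoulli relative entropy. Note that $\theta_i=\theta$ for $i\in I$. For a list outside $I$, the ranking and the means of the optimal items already rule out any omitted item exceeding $\theta$.

**Notation.** We write $\chi(z)\in\{0,1\}^{N\times M}$ for the indicator of the items shown by $z$, and $\chi^*=\chi(z^*)$. The $i$-th unit vector is $\mathbf e_i$. We set $\operatorname{kl}_+(p,q)=\operatorname{kl}(p,q)$ if $p<q$, and $\operatorname{kl}_+(p,q)=0$ otherwise. Finally, $\Lambda=\log(eN)$, and $\lesssim$ hides a universal constant.

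## 3 REGRET MINIMIZATION

### 3.1 ALGORITHM

The algorithm alternates between finding a candidate allocation and checking it. Each call of a routine uses only its own observations.

**Finding a candidate.** A full-information learner proposes a random allocation $\zeta$. We play a more concentrated allocation with the same mean, which reaches slightly beyond the mean in each list, to a depth $b_i$. Every deeper item is credited with an estimate of the reward at depth $b_i$. Because the list is ranked, one observation then provides evidence against its whole tail.

Let $B=45$, $\eta_t^{-1}=B\sqrt{1+t/\Lambda}$, and
$$\Phi(x)=-\sum_{i,j}\big[x_{i,j}\log x_{i,j}+(1-x_{i,j})\log(1-x_{i,j})\big].$$

> **Algorithm 1: Search$(\mathcal Z',n)$.** Let $P=\operatorname{conv}\{\chi(z):z\in\mathcal Z'\}$. For $t=1,\dots,n$:
>
> 1. Let $x_t$ maximize $\langle\sum_{t'<t}y_{t'},x\rangle+\Phi(x)/\eta_t$ over $P$.
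> 2. Let $\zeta\in\mathcal Z'$ be random with $\mathbb E\chi(\zeta)=x_t$. Compute the following quantities, which depend only on $x_t$:
> $$w_i=\mathbb E\zeta_i,\quad v_i=\mathbb E(\zeta_i-w_i)_+,\quad b_i=\max\{1,\lceil w_i+v_i/8\rceil\},\quad \tau_i=\sum_{j\ge b_i}x_{t,i,j}.$$
> 3. Play $z_t$ drawn as in Lemma A.1. Let $p_{i,j}$ be the conditional probability that $z_{t,i}\ge j$.
> 4. Let $U_i$ be the minimum of $1$ and of the indices $\hat\mu_{i,j}+\sqrt{2\log n/T_{t-1}(a_{i,j})}$ over $j\le b_i$. The empirical means and observation counts are those before round $t$. An unobserved item has index $+\infty$.
> 5. With $\tilde X_{i,j}=X_{t,i,j}\mathbf 1\{z_{t,i}\ge j\}/p_{i,j}$, set
> $$y_{t,i,j}=\begin{cases}\tilde X_{i,j}&j<b_i,\\ \tilde X_{i,b_i}&j\ge b_i,\ \tau_i>1,\\ U_i&j\ge b_i,\ \tau_i\le1.\end{cases}$$
>
> Return one of $z_1,\dots,z_n$, chosen uniformly at random.

**Checking a candidate.** The second routine mostly plays its input $z$. Occasionally it *probes* a list by showing that list's first omitted item. It abandons $z$ if some list remains unresolved after many probes. Given an integer $m\ge2NK$, put
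$$\ell_s=8\log(ms),\qquad \rho_s=\sqrt{2\ell_s}/s .$$

> **Algorithm 2: Verify$(z,m)$.** In block $s=1,2,\dots$:
>
> 1. Play $z$ for $2s-1$ rounds. Let $\hat\alpha_k$ be the average of the $s^2$ rewards of $a_{k,z_k}$ collected in this step over all blocks so far. Set $\hat\alpha_k=1$ if $z_k=0$.
> 2. For each $i$ with $z_i<M$, let $k_i$ minimize $\hat\alpha_k$ over $k\ne i$ with $z_k>0$. Let $q_i$ be the number of earlier probes of list $i$, and $\hat\beta_i$ the average reward of $a_{i,z_i+1}$ in those probes. Set
> $$W_i=q_i\operatorname{kl}_+(\hat\beta_i,\hat\alpha_{k_i}-\rho_s)-\ell_{q_i},$$
> with $W_i=0$ if $q_i=0$.
> 3. If $s\ge m$ and some such $i$ has $W_i\le0$ and $q_i\ge s/2$, stop.
> 4. Probe each such list $i$ once, by playing $z+\mathbf e_i-\mathbf e_{k_i}$, if either (a) $W_i\le0$, or (b) $W_i\le2\log s$ and $\hat\alpha_i>\hat\alpha_{k_i}+\rho_s$.

The last condition in (b) confines logarithmic exploration to the lists in $I$.

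**The complete algorithm.** The screening step below is needed only for consistency on instances with several optimal allocations.

> **Algorithm 3.** In stage $r=1,2,\dots$, let $m_r=(2NK)^{2^{r-1}}$, $n_r=m_r^6$ and $t_r=\lfloor4^r/(NK)\rfloor$.
>
> 1. If $t_r=0$, set $\mathcal Z_r=\mathcal Z$. Otherwise, for each $i$, play an allocation with $z_i=M$ for $t_r$ rounds and use them to estimate the means in list $i$. Let $\hat f$ be the resulting estimate of $f$. Say that $z$ *survives* if $\hat f(z)\ge\max\hat f-2K\sqrt{2\log n_r/t_r}$. Let $\mathcal Z_r$ consist of the allocations in the smallest coordinate box containing all survivors.
> 2. Run Search$(\mathcal Z_r,n_r)$ to obtain $z$.
> 3. Run Verify$(z,m_r)$. If it stops, begin the next stage.

### 3.2 REGRET UPPER BOUND

For $0<\varepsilon\le1/4$, define
$$c_\varepsilon(\mu)=(1+\varepsilon)\sum_{i\in I}\frac{\Delta_i}{\operatorname{kl}\big(\theta-(1-\varepsilon)\Delta_i,\ \theta-\varepsilon\Delta_i\big)} .$$
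Then $c_\varepsilon(\mu)\to c(\mu)$ as $\varepsilon\to0$, and Pinsker's inequality gives $c_\varepsilon(\mu)\le3H$.

**Theorem 3.1 (Cumulative regret).** *There is a universal constant $C$ with the following property. On every instance with a unique optimal allocation, for all $T\ge1$ and $0<\varepsilon\le1/4$, Algorithm 3 satisfies*
$$R_T\le c_\varepsilon(\mu)\log T+\frac{C}{\varepsilon^3}\,H\log\frac{NK}{\Delta}+C\,\frac{K\log N}{\Delta}.$$
*On an instance with several optimal allocations, $R_T=O(\log^2T)$ with an instance-dependent constant. In particular, the algorithm is consistent.*

The parameter $\varepsilon$ appears only in the analysis.

**Corollary 3.2.** *If the optimal allocation is unique, Algorithm 3 satisfies:*

*(a) $R_T\lesssim\sum_{i\in J}\frac{\log T}{\Delta_i}+\frac{K\log N}{\Delta}$ for all $T\ge N$;*

*(b) $\limsup_{T\to\infty}R_T/\log T\le c(\mu)$;*

*(c) $\sup_TR_T\lesssim H\log\frac{NK}{\Delta}+\frac{K\log N}{\Delta}$ if $I=\emptyset$.*

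For example, suppose that the means take two values, that exactly $K$ items have the higher value, and that every list contains one of them. Then $I=\emptyset$, and the regret is bounded although the algorithm is told none of this.

### 3.3 REGRET LOWER BOUNDS

**Theorem 3.3 (Lower bounds).**

*(a) On every instance with independent Bernoulli rewards and a unique optimal allocation, every consistent algorithm satisfies $\liminf_{T\to\infty}R_T/\log T\ge c(\mu)$.*

*(b) Suppose that the lists have at least $K$ items. Let $0<\Delta_0\le1/8$ and $T\ge(N/\Delta_0)^4$. For every algorithm there is an instance, possibly with dependent rewards, that has a unique optimal allocation, gap $\Delta\ge\Delta_0$, and*
$$R_T\ge\frac{N\log T+K\log N}{200\,\Delta_0}.$$

Part (a) matches Corollary 3.2(b). It also shows that, for independent Bernoulli rewards, the condition $I=\emptyset$ is necessary for a consistent algorithm to have bounded regret. Part (b) matches Corollary 3.2(a) up to a universal constant.

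## 4 CONCLUSION

With correct rankings and a unique optimum, the slate size enters the regret only through a term that does not grow with the horizon. In the range of Theorem 3.3(b), the worst-case regret at gap $\Delta$ is $\Theta((N\log T+K\log N)/\Delta)$. We do not claim that the second term is necessary for independent rewards. Our constants and stage lengths were chosen to simplify the proofs and are large. We have not considered fixed-budget identification.

## References

- V. Anantharam, P. Varaiya, J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.
- S. R. Chowdhury, G. Sinha, N. Natarajan, A. Sharma. Combinatorial categorized bandits with expert rankings. *UAI*, 2023.
- R. Combes, S. Magureanu, A. Proutière. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
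- R. Combes, A. Proutière. Unimodal bandits: regret lower bounds and optimal algorithms. *ICML*, 2014.
- A. Delage et al. Efficiently challenging the leader in matroid bandit leveraging unimodality. arXiv:2512.00605, 2025.
- A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- C.-S. Gauthier, R. Gaudel, E. Fromont, B. A. Lompo. Parametric graph for unimodal ranking bandit. *ICML*, 2021.
- T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- S. Ito. On optimal robustness to adversarial corruption in online decision problems. *NeurIPS*, 2021.
- M. Jedor, V. Perchet, J. Louëdec. Categorized bandits. *NeurIPS*, 2019.
- J. Komiyama, J. Honda, H. Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*, 2015.
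- W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. *COLT*, 2010.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- J. Mourtada, S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 2019.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

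## A PROOFS

### A.1 REGRET OF ALGORITHM 1

The first two lemmas concern a single round. We condition on the past and omit the index $t$.

**Lemma A.1 (Rounding).** *We have $b_i\le M$ for all $i$, and there is a random allocation $z\in\mathcal Z$ such that, for every $i$:*

*(a) $z_i\le b_i$, and $z_i$ lies between the least and greatest possible values of $\zeta_i$;*

*(b) $\mathbb E\varphi(z_i)\ge\mathbb E\varphi(\zeta_i)$ for every concave $\varphi$ on $\{0,\dots,M\}$;*

*(c) $p_{i,j}\ge1/5$ for $j<b_i$, and $p_{i,b_i}\ge\min\{1,\tau_i\}/45$.*

*Proof.* We have $w_i+v_i=\mathbb E\max\{\zeta_i,w_i\}$ and $w_i-v_i=\mathbb E\min\{\zeta_i,w_i\}$. Hence $[w_i-v_i,w_i+v_i]$ lies between the extreme values of $\zeta_i$, and $b_i\le M$. Put
$$h_i=\min\{v_i/4,\ b_i-w_i\}\in[v_i/8,\,v_i/4].$$
We first construct a real random vector $u$ with
$$\sum_iu_i=K,\quad \mathbb Eu=w,\quad w_i-v_i\le u_i\le w_i+h_i,\quad \Pr(u_i=w_i+h_i)\ge\tfrac15 .\tag{2}$$
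If all $v_i$ vanish, take $u=w$.

Otherwise, the identity $\sum_i(\zeta_i-w_i)=0$ gives $(\zeta_i-w_i)_+\le\sum_{k\ne i}(w_k-\zeta_k)_+$, so $v_i\le\sum_{k\ne i}v_k$. We can therefore split the lists into groups $G_1,G_2$, each carrying at least a third of $\sum_iv_i$. Indeed, if one list carries at least a third, take it alone. If none does, add lists to $G_1$ until its share first reaches a third.

The ratio of $h(G_1)=\sum_{i\in G_1}h_i$ to $h(G_2)$ then lies in $[1/4,4]$. With probability $h(G_2)/(h(G_1)+h(G_2))$, set
$$u_i=w_i+h_i\ \ (i\in G_1),\qquad u_i=w_i-\frac{h(G_1)}{h(G_2)}h_i\ \ (i\in G_2).$$
With the remaining probability, exchange the roles of the groups. This gives (2).

Next apply systematic rounding [Madow, 1949]. For an independent $\xi$ uniform on $[0,1)$, let
$$z_i=\Big\lfloor\xi+\sum_{k\le i}u_k\Big\rfloor-\Big\lfloor\xi+\sum_{k<i}u_k\Big\rfloor .$$
Then $\sum_iz_i=K$, $z_i\in\{\lfloor u_i\rfloor,\lceil u_i\rceil\}$ and $\mathbb E[z\mid u]=u$. This proves (a).

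For (b), extend $\varphi$ by linear interpolation, so that $\mathbb E\varphi(z_i)=\mathbb E\varphi(u_i)$. For $a\ge w_i$,
$$\mathbb E(u_i-a)_+\le(w_i+v_i-a)_+\le\mathbb E(\zeta_i-a)_+ .$$
Symmetrically, $\mathbb E(a-u_i)_+\le\mathbb E(a-\zeta_i)_+$ for $a\le w_i$. The function $-\varphi$ is an affine function plus a nonnegative combination of these hinge functions. Since $u_i$ and $\zeta_i$ have equal means, (b) follows.

For (c), note that $w_i+h_i\ge w_i+v_i/8\ge b_i-1$, which gives the first claim. Let $\omega=w_i+v_i/4-(b_i-1)$. Then $p_{i,b_i}\ge\min\{1,\omega\}/5$. Moreover $\omega\ge\max\{v_i/8,\ w_i-b_i+1\}$, so
$$\tau_i=\mathbb E(\zeta_i-b_i+1)_+\le v_i+(w_i-b_i+1)_+\le9\omega.\qquad\blacksquare$$

By (c), all entries of $y_t$ are well defined and lie in $[0,B]$. Now define the truncated means, a surrogate gap, and the distance to the optimum:
$$\nu_{i,j}=\mu_{i,\min\{j,b_i\}},\qquad \Gamma=\langle\nu,\chi^*-x\rangle,\qquad D=\|x-\chi^*\|_1\le2K .$$

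We also need a threshold separating the optimal items from the others. Choose a list $i_0$ with $z_{i_0}^*>0$ and $\mu_{i_0,z_{i_0}^*}=\theta$, and let
$$\lambda=\max\{\theta-\Delta/2,\ \mu_{i_0,z_{i_0}^*+1}\},$$
omitting the second term if $i_0\notin J$. Optimal items have mean at least $\lambda$, and all other items have mean at most $\lambda$.

In each list $i\ne i_0$, both inequalities hold with margin $\Delta/2$. Its omitted items have mean at most $\theta-\Delta$. Its optimal items have mean at least $\theta$ and, if $i_0\in J$, at least $\theta_{i_0}\ge\mu_{i_0,z^*_{i_0}+1}+\Delta$.

For $j>z_i^*$, put $g_{i,j}=\lambda+\Delta-\mu_{i,j}\in[\Delta,2]$. Since $g_{i,z_i^*+1}\ge\Delta_i$ for $i\in J\setminus\{i_0\}$,
$$\sum_{i\in J}1/g_{i,z_i^*+1}\le2H.\tag{3}$$

**Lemma A.2 (Surrogate gap).**
$$\mathbb E\operatorname{gap}(z)\le\Gamma,\qquad \Delta D\le68\,\Gamma,\qquad \sum_{i:\,b_i>z_i^*}g_{i,b_i}\tau_i\le35\,\Gamma .$$

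*Proof.* The partial sums of $(\nu_{i,j})_j$ are concave, and they agree with those of $(\mu_{i,j})_j$ up to position $b_i$. Lemma A.1(a,b) therefore gives $\mathbb Ef(z)\ge\langle\nu,x\rangle$. Since $\nu\ge\mu$, we also have $f(z^*)\le\langle\nu,\chi^*\rangle$. This proves the first inequality.

The entries of $x$ and of $\chi^*$ both sum to $K$, so
$$\Gamma=\sum_i\Gamma^{(i)},\qquad \Gamma^{(i)}=\sum_j(\chi^*_{i,j}-x_{i,j})(\nu_{i,j}-\lambda).$$
Write $D^{(i)}=\sum_j|x_{i,j}-\chi^*_{i,j}|=\mathbb E|\zeta_i-z_i^*|$. There are two cases.

* **Case $b_i>z_i^*$.** Every term of $\Gamma^{(i)}$ is nonnegative. In particular, $\Gamma^{(i)}\ge(\lambda-\mu_{i,b_i})\tau_i$. If $i\ne i_0$, the margin also gives $\Gamma^{(i)}\ge\Delta D^{(i)}/2$.
* **Case $b_i\le z_i^*$.** Here $\nu_{i,j}\ge\mu_{i,b_i}\ge\lambda$ for all $j$, and $\nu_{i,j}=\mu_{i,b_i}$ for $j>z_i^*$. Hence $\Gamma^{(i)}\ge(\mu_{i,b_i}-\lambda)(z_i^*-w_i)$. The choice of $b_i$ ensures $z_i^*-w_i\ge v_i/8$, so
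$$D^{(i)}\le2v_i+(z_i^*-w_i)\le17(z_i^*-w_i).$$

In both cases $\Gamma^{(i)}\ge0$, and $\Gamma^{(i)}\ge\Delta D^{(i)}/34$ for $i\ne i_0$. Since $\sum_i(\zeta_i-z_i^*)=0$, we have $D^{(i_0)}\le\sum_{i\ne i_0}D^{(i)}$. This gives the second inequality.

Finally, $\sum_{i:b_i>z_i^*}\tau_i\le D/2$. The sum in the third inequality is therefore at most $\Gamma+\Delta D/2\le35\Gamma$. $\blacksquare$

The next lemma adapts the analysis of Ito [2021] to componentwise entropy.

**Lemma A.3.** *If $z^*\in\mathcal Z'$, then for every $\kappa>0$ and every sequence $y_t\in[0,B]^{N\times M}$,*
$$\sum_{t\le n}\big(\langle y_t,\chi^*-x_t\rangle-\kappa D_t\big)\lesssim K\Lambda+K\min\{\sqrt{n\Lambda},\ \Lambda/\kappa\}.$$

*Proof.* Binary entropy at $d$ is at most $d\log(e/d)$. Apply this to the at most $NK$ numbers $|x_{i,j}-\chi^*_{i,j}|$ and use Jensen's inequality. For any $x\in P$ at distance $D$ from $\chi^*$, we get
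$$\Phi(x)\le D\log\frac{eNK}{D}\le\Lambda D\Big(1+\log\frac{2K}D\Big)\le2K\Lambda .\tag{4}$$

Let $Y_t=\sum_{t'\le t}y_{t'}$ and $\Psi_t(Y)=\max_{x\in P}\{\langle Y,x\rangle+\Phi(x)/\eta_t\}$. Then $\Psi_0(0)\le2BK\Lambda$ and $\langle Y_n,\chi^*\rangle\le\Psi_n(Y_n)$. Also,
$$\Psi_t(Y_{t-1})-\Psi_{t-1}(Y_{t-1})\le(\eta_t^{-1}-\eta_{t-1}^{-1})\Phi(x_t)\le\frac{B\,\Phi(x_t)}{2\sqrt{\Lambda t}} .$$

Coordinates that are constant on $P$ can be ignored. In every other coordinate $a$ we have $0<x_{t,a}<1$, because entropy has infinite slope at the endpoints. First-order optimality of $x_t$ gives
$$\begin{aligned}
\Psi_t(Y_t)-\Psi_t(Y_{t-1})-\langle y_t,x_t\rangle
&\le\sum_a\max_{p\in[0,1]}\Big\{y_{t,a}(p-x_{t,a})-\frac{\operatorname{kl}(p,x_{t,a})}{\eta_t}\Big\}\\
&=\frac1{\eta_t}\sum_a\Big[\log\big(1-x_{t,a}+x_{t,a}e^{\eta_ty_{t,a}}\big)-\eta_ty_{t,a}x_{t,a}\Big]\\
&\le\eta_tB^2\sum_ax_{t,a}(1-x_{t,a})\ \le\ B\sqrt{\Lambda/t}\,D_t .
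\end{aligned}$$
The last line applies $e^y\le1+y+y^2$, valid for $|y|\le1$, to a scaled centered Bernoulli variable.

Put $A_t=2B\sqrt{\Lambda/t}$. Telescoping and (4) yield
$$\sum_t\langle y_t,\chi^*-x_t\rangle\le2BK\Lambda+\sum_tA_tD_t\Big(1+\log\frac{2K}{D_t}\Big).$$
Maximizing over $D>0$ shows that $A_tD(1+\log(2K/D))-\kappa D\le2KA_te^{-\kappa/A_t}$. The right side decreases in $t$, so its sum is at most
$$4BK\sqrt\Lambda\int_0^n t^{-1/2}e^{-\kappa\sqrt t/(2B\sqrt\Lambda)}\,dt\lesssim K\min\{\sqrt{n\Lambda},\Lambda/\kappa\}.\qquad\blacksquare$$

**Proposition A.4.** *If $z^*\in\mathcal Z'$ and $n\ge2NK$, the expected regret of Search$(\mathcal Z',n)$ is*
$$\lesssim H\log n+K\min\{\sqrt{n\Lambda},\ \Lambda/\Delta\}.$$

*Proof.* Let $\mathcal E_t$ be the event that, before round $t$, every item observed $q\ge1$ times has empirical mean within $\sqrt{2\log n/q}$ of its true mean. Hoeffding's inequality and a union bound over items and counts give $\Pr(\mathcal E_t^c)\le2NKn^{-3}$.

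Write $\mathbb E_t$ for expectation given the past, and $E_i=U_i-\mu_{i,b_i}\in[-1,1]$. The vector $\mathbb E_ty_t$ equals $\nu$, except that $E_i$ is added in positions $j\ge b_i$ of each list with $\tau_i\le1$. Therefore
$$\Gamma_t=\langle\mathbb E_ty_t,\chi^*-x_t\rangle+\sum_{i:\,\tau_i\le1}E_i\big(\tau_i-(z_i^*-b_i+1)_+\big).\tag{5}$$
The last sum is always at most $2K$. Its total expected contribution on the events $\mathcal E_t^c$ is thus at most $4NK^2/n^2\le1$.

On $\mathcal E_t$, the ranking implies $E_i\ge0$, so the terms with $b_i\le z_i^*$ are nonpositive. For the other terms use $E_i\le g_{i,b_i}/140+(E_i-g_{i,b_i}/140)_+$. By Lemmas A.2 and A.1(c), the last sum in (5) is then at most
$$\frac{\Gamma_t}4+45\,\mathbb E_t\sum_{i:\,b_i>z_i^*}\mathbf 1\{z_{t,i}=b_i\}\Big(E_i-\frac{g_{i,b_i}}{140}\Big)_+ .\tag{6}$$

We bound the sum inside (6) pathwise, over all rounds in which $\mathcal E_t$ holds. Fix $i\in J$ and set $\gamma_l=(1+1/280)^l\,g_{i,z_i^*+1}$ for $l\ge0$. Let band $l$ consist of the positions $j>z_i^*$ with $\gamma_l\le g_{i,j}<\gamma_{l+1}$. If the band is nonempty, let $j_l$ be its first position.

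Suppose that $b_i$ lies in band $l$ and that $a_{i,j_l}$ has been observed $q\ge1$ times. Then $\mu_{i,j_l}-\mu_{i,b_i}\le\gamma_l/280$, and $U_i$ is at most the index of $a_{i,j_l}$. Hence
$$E_i-\frac{g_{i,b_i}}{140}\le2\sqrt{\frac{2\log n}q}-\frac{\gamma_l}{280}.$$
Each such round with $z_{t,i}=b_i$ increases $q$. The entire band therefore contributes at most
$$1+\sum_{q\ge1}\Big(2\sqrt{2\log n/q}-\gamma_l/280\Big)_+\lesssim\frac{\log n}{\gamma_l},$$
however many items it contains. Summing over bands and lists and using (3) gives a total $\lesssim H\log n$.

Now sum (5) over $t$, take expectations, and apply Lemma A.3 with $\kappa=\Delta/272$. By Lemma A.2, $\kappa D_t\le\Gamma_t/4$. Since $\Lambda\le\min\{\sqrt{n\Lambda},\Lambda/\Delta\}$, we obtain
$$\tfrac12\,\mathbb E\sum_t\Gamma_t\lesssim H\log n+K\min\{\sqrt{n\Lambda},\Lambda/\Delta\}.$$
The first inequality of Lemma A.2 completes the proof. $\blacksquare$

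### A.2 REGRET AND STOPPING PROBABILITY OF ALGORITHM 2

Fix the input $z$ and write $\alpha_k=\mu_{k,z_k}$. For lists with $z_i<M$, put
$$\beta_i=\mu_{i,z_i+1},\qquad \theta_i(z)=\min_{k\ne i:\,z_k>0}\alpha_k .$$
Let $S$ be the block in which the routine stops, with $S=\infty$ if it never does. Set $\delta_q=\sqrt{2\ell_q/q}$. Both $\rho_s$ and $\delta_q$ decrease, and $\rho_s\le\delta_q$ for $s\ge q$.

We may generate in advance an infinite i.i.d. sequence of reward vectors for step 1, and an infinite i.i.d. sequence of probe rewards for each list. Let $\hat\alpha_k(s)$ be the estimate in block $s$, and $\hat\beta_{i,q}$ the average of the first $q$ probe rewards. We use the standard inequality (see Maurer [2004])
$$\mathbb E\exp\big(q\operatorname{kl}(\hat\beta_{i,q},\beta_i)\big)\le q+1.\tag{7}$$
For Bernoulli samples, each of the $q+1$ possible averages contributes at most one. The general case follows because the integrand is convex in each sample.

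Call $s$ *bad* if $|\hat\alpha_k(s)-\alpha_k|>\rho_s/2$ for some $k$, or if $s\operatorname{kl}(\hat\beta_{i,s},\beta_i)>\ell_s$ for some $i$. By Hoeffding's inequality and (7), this has probability at most $4Ns(ms)^{-8}$. Let $\sigma$ be the largest bad index, or $0$ if there is none. Then
$$\Pr(\sigma>0)\le\mathbb E\sigma^2\le4Nm^{-8}\sum_{s\ge1}s^{-5}\le m^{-6}.\tag{8}$$

**Observation A.5.** *If $\sigma=0$ and $\beta_i\ge\theta_i(z)-1/m$ for some $i$, then $S=m$.*

Indeed, in each block $s\le m$ we have $\hat\alpha_{k_i}-\rho_s\le\theta_i(z)-\rho_s/2\le\beta_i$, and hence $W_i\le0$. List $i$ is thus probed in each of the first $m-1$ blocks, and it triggers the stopping rule in block $m$.

**Lemma A.6 (Suboptimal candidate).** *Let $z$ be suboptimal in an arbitrary instance, and let $g=\max_{i:z_i<M}(\beta_i-\theta_i(z))$. Then $g>0$, and the expected total regret of Verify$(z,m)$ is*
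$$\lesssim m^3+\frac{\log(m/g)}{mg}.$$
*If the optimal allocation is unique, then $g\ge\Delta$.*

*Proof.* Pair the items that $z$ omits from an optimal allocation with the items that it adds. Each pair accounts for a loss of at most $g$, so $0<\operatorname{gap}(z)\le Kg$. If $z^*$ is unique, choose $i,k$ with $z_i<z_i^*$ and $z_k>z_k^*$. Then $g\ge\beta_i-\alpha_k\ge\theta_k-\mu_{k,z_k^*+1}\ge\Delta$.

Fix a list $i$ attaining $g$, and let
$$V=\sup_{q\ge1}\exp\big(q\operatorname{kl}(\hat\beta_{i,q},\beta_i)-\ell_q\big).$$
Bounding the supremum by a sum and using (7) gives $\mathbb EV\le1$. Let $s_g$ be the first $s$ with $\rho_s<g/2$, so that $s_g^2\lesssim g^{-2}\log(m/g)$. Put $s_1=\max\{\sigma+1,s_g,\lceil\sqrt V\rceil\}$.

In every block $s\ge s_1$ we have $\hat\alpha_{k_i}-\rho_s\le\beta_i$. Consequently $W_i\le\max\{0,\log V\}\le2\log s$, and $W_i\le0$ if $q_i>\sigma$. The ranking gives $\alpha_i\ge\beta_i$, so also
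$$\hat\alpha_i-\hat\alpha_{k_i}\ge g-\rho_s>\rho_s .$$
List $i$ is therefore probed in every block from $s_1$ until the routine stops. If block $s=\max\{m,2s_1\}$ is reached, then $q_i\ge s-s_1\ge s/2>\sigma$, and the routine stops there.

Together with Observation A.5, this gives $S\le m+2s_1\mathbf 1\{\sigma>0\}$. By (8),
$$\mathbb ES^2\lesssim m^2+m^{-6}g^{-2}\log(m/g).$$
There are at most $S^2+NS\le2NS^2$ rounds. Each costs at most $Kg$, plus at most one more if it is among the at most $NS$ probes. The regret is thus at most $mgS^2+mS$. Taking expectations and using $\mathbb ES\le(\mathbb ES^2)^{1/2}$ proves the claim. $\blacksquare$

**Lemma A.7 (Optimal candidate).** *Let $z^*$ be the unique optimal allocation and $0<\varepsilon\le1/4$. The expected regret in the first $T$ rounds of Verify$(z^*,m)$ is at most*
$$c_\varepsilon(\mu)\log T\cdot\Pr(S=\infty)+C_1\varepsilon^{-3}H\Big(\log m+\frac{\log(1/\Delta)}m\Big).$$
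*Moreover, $\Pr(S<\infty)\le m^{-6}$ if $m\ge C_0\Delta^{-3}$. Here $C_0,C_1$ are universal constants.*

*Proof.* Only probes incur regret, and a probe of list $i$ costs $\alpha_{k_i}-\beta_i$. Consider list $i$ in a block $s$, with current count $q=q_i<s$. If $q>\sigma$, then neither $q$ nor $s$ is bad. Using Pinsker's inequality for the first bound, we get
$$\hat\beta_i\le\beta_i+\delta_q,\qquad \hat\alpha_{k_i}-\rho_s\ge\theta_i-2\delta_q,\qquad \alpha_{k_i}-\beta_i\le\Delta_i+\delta_q .\tag{9}$$
Let $Q$ be the first $q$ with $\delta_q\le\varepsilon\Delta/2$. We divide the probes of list $i$ in blocks $1,\dots,s'$ into three types.

* **Type 1: $q\le\sigma$.** These cost at most $\sigma+1$ in total.

* **Type 2: $q>\sigma$ and $\delta_q>\varepsilon\Delta_i/2$.** Here $q<\min\{s',Q\}$. With $\bar\ell=\ell_{\min\{s',Q\}}$, it follows that $q<8\bar\ell/(\varepsilon\Delta_i)^2$. By (9), the probe costs at most $3\delta_q/\varepsilon\le(3/\varepsilon)\sqrt{2\bar\ell/q}$. Summing over $q$ gives at most $24\bar\ell/(\varepsilon^2\Delta_i)$.

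* **Type 3: $q>\sigma$ and $\delta_q\le\varepsilon\Delta_i/2$.** Let $d_i=\operatorname{kl}(\beta_i+\varepsilon\Delta_i,\theta_i-\varepsilon\Delta_i)\ge\Delta_i^2/2$. Since $\ell_q=q\delta_q^2/2\le\varepsilon^2qd_i/4$, (9) gives
$$W_i\ge(1-\varepsilon^2/4)\,qd_i>0.\tag{10}$$
The probe must therefore come from rule (b). That rule implies $\alpha_i>\alpha_{k_i}\ge\theta$, so $i\in I$. It also implies $q\le2\log s'/((1-\varepsilon^2/4)d_i)$. Each such probe costs at most $(1+\varepsilon/2)\Delta_i$. Over all lists, their total cost is at most $2c_\varepsilon(\mu)\log s'$.

Inequality (10) holds whenever the count satisfies the conditions of Type 3, whether or not a probe follows. Hence a list can trigger stopping only if $q_i\le\max\{\sigma,Q\}$, and
$$S<\infty\quad\Longrightarrow\quad m\le S\le2\max\{\sigma,Q\}.\tag{11}$$
For $\varepsilon=1/4$ and a sufficiently large $C_0$, the condition $m\ge C_0\Delta^{-3}$ implies $m>2Q$. Stopping then requires $\sigma>0$, and (8) proves the second claim.

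For the first claim, put $\bar S=\min\{S,2\max\{\sigma,Q\}\}$. If $S<\infty$, take $s'=S=\bar S$. If $S=\infty$, take $s'=\lfloor\sqrt T\rfloor$, which covers all probes in the first $T$ rounds. Using $|J|\le H$ and $c_\varepsilon(\mu)\le3H$, the regret is at most
$$c_\varepsilon(\mu)\log T\cdot\mathbf 1\{S=\infty\}+H(\sigma+1)+24\varepsilon^{-2}H\ell_{\bar S}+6H\log\bar S .$$

It remains to bound $\mathbb E\log\bar S$. We always have $\log\bar S\le\sigma+\log(2Q)$, and $\log(2Q)\lesssim\log(m/(\varepsilon\Delta))$. If $m\Delta>1$, the latter is $\lesssim\log(m/\varepsilon)$. If $m\Delta\le1$, Observation A.5 gives $\bar S\le m$ unless $\sigma>0$. In both cases, (8) yields
$$\mathbb E\log\bar S\lesssim\log(m/\varepsilon)+m^{-1}\log(1/\Delta).$$
The claim follows because $\log(m/\varepsilon)\lesssim\varepsilon^{-1}\log m$. $\blacksquare$

### A.3 REGRET UPPER BOUND OF ALGORITHM 3

We prove Theorem 3.1 by considering the infinite run of the algorithm. Screening in stage $r$ costs at most $NKt_r\le4^r$. If $t_r\ge1$, Hoeffding's inequality shows that, with probability at least $1-2NKn_r^{-4}$,
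$$\text{all optimal allocations survive, and each survivor has gap at most }4K\sqrt{2\log n_r/t_r}.\tag{12}$$

**Unique optimal allocation.** Condition on reaching stage $r$, and write $m=m_r$. Failure of (12) adds at most $Kn_r\cdot2NKn_r^{-4}\le1$ to the expected regret of Search. By Proposition A.4, that expected regret is $\lesssim F_r$, where
$$F_r=H\log m+K\min\{m^3\sqrt\Lambda,\ \Lambda/\Delta\}.$$

The candidate is a uniformly chosen play of Search. The probability $\pi_r$ that it is suboptimal therefore satisfies $\pi_r\lesssim F_r/(\Delta m^6)$. If $m^3\ge1/\Delta$, this gives $\pi_rm^3\lesssim F_r$. If $m^3<1/\Delta$, then $\pi_rm^3\le m^3\le F_r$ directly.

By Lemmas A.6 and A.7, the conditional expected regret of stage $r$ within the first $T$ rounds is at most
$$c_\varepsilon(\mu)\log T\cdot\Pr(\text{stage }r\text{ never ends}\mid\text{it is reached})$$
plus a universal constant times
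$$L_r=4^r+\varepsilon^{-3}H\Big(\log m_r+\frac{\log(1/\Delta)}{m_r}\Big)+K\min\{m_r^3\sqrt\Lambda,\ \Lambda/\Delta\}.$$
At most one stage is reached and never ends. The first terms thus contribute at most $c_\varepsilon(\mu)\log T$ in total.

It remains to sum $L_r\Pr(\text{stage }r\text{ is reached})$. Let $r_0$ be the first stage with $m_r\ge C_0\Delta^{-3}$. For $r\ge r_0$,
$$\pi_r\lesssim\frac{N\log m_r+K\Lambda}{\Delta^2m_r^6}\lesssim C_0^{-2/3}m_r^{-3}.$$
Enlarge $C_0$ if necessary. By Lemma A.7, such a stage then ends with conditional probability at most $\pi_r+m_r^{-6}\le m_r^{-2}$. Hence a stage $r>r_0$ is reached with probability at most $m_{r-1}^{-2}=1/m_r$. Since $m_r\ge2^{2^r}$,
$$\sum_{r>r_0}L_r/m_r\lesssim\varepsilon^{-3}H\log(2/\Delta)+K\Lambda/\Delta .$$

For the stages $r\le r_0$, either $r_0=1$ or $m_{r_0}\le C_0^2\Delta^{-6}$. Therefore
$$\sum_{r\le r_0}\log m_r\lesssim\log\frac{NK}\Delta,\qquad \sum_{r\le r_0}4^r\lesssim\log^2\frac2\Delta\lesssim H,\qquad \sum_r\frac1{m_r}\le1 .$$
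Finally, consider the last term of $L_r$. The stages with $m_r^3\le1/\Delta$ contribute $\lesssim K\sqrt\Lambda/\Delta$, by geometric summation. Since $m_r$ is squared in each stage, the number of stages $r\le r_0$ with $m_r^3>1/\Delta$ is bounded by a universal constant. Each of them contributes at most $K\Lambda/\Delta$. As $\Lambda\lesssim\log N$, the first statement of Theorem 3.1 follows.

**Several optimal allocations.** In this part, constants may depend on the instance. If all means are equal, the regret is zero. Otherwise let $\gamma$ be the least positive difference between two item means. In the notation of Lemma A.6, every suboptimal $z$ has $\operatorname{gap}(z)\ge g\ge\gamma$.

Since $\log n_r/t_r\to0$, for all large $r$ the event (12) implies that the survivors are exactly the optimal allocations. These are the allocations in the box
$$|\{j\ge1:\mu_{i,j}>\theta\}|\le z_i\le|\{j\ge1:\mu_{i,j}\ge\theta\}|,\qquad i=1,\dots,N.$$
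By Lemma A.1(a), Search then plays and returns only optimal allocations. Failure of (12) has probability $O(n_r^{-4})$. On failure, Search and the verification of a suboptimal candidate together cost $O(n_r)$ in expectation, by Lemma A.6. These two sources of regret therefore have finite expected total over all stages.

Now consider Verify$(z,m_r)$ with $z$ optimal. For a list with $\theta_i(z)>\beta_i$, the count of the three types in Lemma A.7 applies with $\theta_i(z)-\beta_i$ in place of $\Delta_i$ and with $\bar\ell=\ell_{s'}$. It gives expected cost $O(\log(m_rT))$.

For a list with $\theta_i(z)=\beta_i$, a probe with $q>\sigma$ costs at most $\delta_q$, as in (9). This cost is a difference of two means, so it is zero once $\delta_q<\gamma$. Such a list contributes $O(\log m_r)$ in expectation.

A stage $r\ge2$ that starts by round $T$ has $n_{r-1}\le T$. Thus $2^r=O(\log T)$ and $\log m_r=O(\log T)$. Summing $O(4^r+\log T)$ over these stages gives $O(\log^2T)$. $\blacksquare$

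**Proof of Corollary 3.2.** For (b), let $T\to\infty$ and then $\varepsilon\to0$. For (c), take $\varepsilon=1/4$ and note that $c_\varepsilon(\mu)=0$.

For (a), if $T<1/\Delta$, then $R_T\le KT\le K/\Delta$. Otherwise take $\varepsilon=1/4$. Using $T\ge N$, $\log K\le\log N+K/N$ and $H\le N/\Delta$, we get
$$H\log(NK/\Delta)\le3H\log T+K/\Delta.\qquad\blacksquare$$

### A.4 PROOF OF THE LOWER BOUNDS

We use a standard change of measure. Suppose that two instances with independent Bernoulli rewards differ in one item, whose mean is $\beta$ in the first and $\beta'$ in the second. Suppose that showing this item costs at least $\gamma$ in the first instance, and that omitting it costs at least $\gamma$ in the second. Let $\mathcal N$ count the rounds in which it is shown.

The relative entropy between the laws of the two histories is $\mathbb E[\mathcal N]\operatorname{kl}(\beta,\beta')$. The Bretagnolle–Huber inequality states that $\Pr(A)+\Pr'(A^c)\ge\frac12e^{-\mathrm{KL}(\Pr,\Pr')}$ for every event $A$. See Lattimore and Szepesvári [2020, Chapters 14–15] for both facts. Taking $A=\{\mathcal N>T/2\}$ gives
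$$R_T+R_T'\ge\frac{\gamma T}4\exp\big(-\mathbb E[\mathcal N]\operatorname{kl}(\beta,\beta')\big).\tag{13}$$

**Theorem 3.3(a).** Fix $i\in I$, and let $\mathcal N_i$ count the rounds showing $a_{i,z_i^*+1}$. Raise the mean of this item to some $\beta'\in(\theta,\mu_{i,z_i^*})$. The ranking remains valid, and omitting the item now costs at least $\beta'-\theta$. Consistency and (13) give
$$\liminf_{T\to\infty}\frac{\mathbb E\mathcal N_i}{\log T}\ge\frac1{\operatorname{kl}(\theta-\Delta_i,\beta')}.$$
Let $\beta'\downarrow\theta$. By (1), $R_T\ge\sum_{i\in I}\Delta_i\mathbb E\mathcal N_i$, which proves the claim.

**Theorem 3.3(b).** Here $M=K$. Let $R$ be the supremum of the algorithm's regret over instances with a unique optimal allocation and gap at least $\Delta_0$. We prove two bounds on $R$.

*The term $N\log T$.* Take independent Bernoulli rewards, with mean $1/2+\Delta_0$ throughout list 1 and mean $1/2$ elsewhere. By (1), the first item of some list $i\ge2$ is shown at most $R/((N-1)\Delta_0)\le2R/(N\Delta_0)$ times in expectation. Raise its mean to $1/2+2\Delta_0$. Both instances belong to the class, and $\operatorname{kl}(1/2,1/2+2\Delta_0)\le11\Delta_0^2$. By (13),
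$$2R\ge\frac{\Delta_0T}4e^{-22R\Delta_0/N}.$$
Suppose that $R\le N\log T/(100\Delta_0)$. Since $N/\Delta_0^2\le\sqrt T$, the display gives $\log T\ge12.5\,T^{0.28}$, which is impossible. Hence $R\ge N\log T/(100\Delta_0)$.

*The term $K\log N$.* We adapt the usual construction for prediction with experts. In instance $i$, all items of a list share one Bernoulli reward in each round. These rewards are independent across lists, with mean $1/2+\Delta_0$ in list $i$ and $1/2$ elsewhere. The unique optimum is $K\mathbf e_i$, and the gap is $\Delta_0$. Let instance $0$ have the same dependence, with all means equal to $1/2$.

Put $\bar p_t=\frac1N\sum_i\mathbb E_i[z_{t,i}/K]$. The corresponding average under instance $0$ is $1/N$. Even if all rewards are revealed, data processing and joint convexity of $\operatorname{kl}$ give
$$\operatorname{kl}(\bar p_t,1/N)\le(t-1)\operatorname{kl}(1/2+\Delta_0,1/2)\le4(t-1)\Delta_0^2 .$$
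We also have $\operatorname{kl}(3/4,1/N)>\frac16\log N$. This is a direct calculation for $N=2$, and follows from $\operatorname{kl}(3/4,1/N)\ge\frac34\log N-0.57$ for $N\ge3$.

Thus $\bar p_t<3/4$ whenever $t-1\le\log N/(24\Delta_0^2)$. All these rounds lie within the horizon, and in each the regret averaged over the $N$ instances is at least $K\Delta_0/4$. Hence $R\ge K\log N/(96\Delta_0)$.

Averaging the two bounds completes the proof. $\blacksquare$
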